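# A short proof of the active point theorem for multi-instance spherical separation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-instance learning; Spherical separation; Optimality conditions; Affine independence

**Abstract.** Two classes of bags of points in $d$-space are to be separated by concentric balls, maximizing the difference of the squared radii. Plastria, Carrizosa and Gordillo showed that, for data in general position, every optimal solution has at least $d+2$ active points. This theorem is proved here from one identity and the solvability of a linear system with independent rows. The same argument selects $d+2$ active points that determine the center. It thereby justifies their polynomial algorithm in fixed dimension for bounded problems in general position.

## 1. Introduction

In multi-instance classification a label is attached to a finite set of feature vectors, called a bag. The standard example is a molecule, which is useful as a drug when one of its conformations binds to a target [4]. Plastria, Carrizosa and Gordillo [7], following their report [1], declare a bag positive when it meets a ball chosen by margin maximization. Their main result [7, Theorem 3] states that, for data in general position, every optimal solution has at least $d+2$ active points. Both their exact algorithm and their heuristic rest on it.

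The proof in [7] moves the center while keeping all active points active. It first shows that both classes have an active point. It then bounds the dimension of an intersection of mediatrices, projects active points onto a line in that intersection, and treats coinciding projections separately.

A second route is the linear programming reformulation familiar from circle fitting and circular separability (see [5,6], and [8] for the annulus of least area). Once an instance is fixed in each positive bag, a change of variables leads to a linear program in $d+2$ unknowns. Counting tight constraints at a vertex then gives information on *some* optimal solution. To reach *every* optimal solution a further step is needed, such as extracting an affine dependence from dual multipliers.

The proof below needs neither construction. If the active points are affinely independent, some affine function equals 1 on the positive ones and 0 on the negative ones, and a small move of the center along its gradient increases the margin. No mediatrices, projections, duality or separation theorems are involved.

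The ingredients are classical. The cancellation of quadratic terms in a difference of squared distances underlies the linear programs just mentioned. Interpolating prescribed values at extremal points and then perturbing is a standard device in Chebyshev approximation (see e.g. [2]). De Silva [3] uses the same kind of move of a center, normal to a separating hyperplane, for Delaunay triangulations. The contribution of this note is the short proof obtained by applying these ideas to the problem of [7].

The whole proof of the main result consists of Theorems 1 and 2. The rest of the note derives the other optimality conditions of [7], two of which need a small correction (Remarks 2 and 3).

## 2. Formulation of the problem

Let $d\ge1$. The bags are nonempty finite sets $X_i\subset\mathbb R^d$, indexed by two nonempty finite groups $G_{+1}$ and $G_{-1}$. The positive and negative *instances* are the elements of
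$$X^+=\bigcup_{j\in G_{+1}}X_j\qquad\text{and}\qquad X^-=\bigcup_{i\in G_{-1}}X_i .$$
A point lying in both sets counts as two instances, one of each sign.

One has to choose a *representative* $p_j\in X_j$ of each positive bag, a center $x_0\in\mathbb R^d$ and radii $r_{+1},r_{-1}\ge0$ that solve
$$
\begin{aligned}
\max\quad & r_{-1}^2-r_{+1}^2\\
\text{s.t.}\quad & \|p_j-x_0\|^2\le r_{+1}^2 &&(j\in G_{+1}),\\
& \|b-x_0\|^2\ge r_{-1}^2 &&(b\in X^-).
\end{aligned}
\tag{1}
$$
This is Problem (3) of [7]. The bags need not be separable, so the optimal value may have any sign. We write a solution as $(x_0,r_{+1},r_{-1})$, and $P=\{p_j:j\in G_{+1}\}$ stands for any choice of representatives with which it is feasible.

As in [7], the instances are in *general position* if any $d+1$ or fewer of them are affinely independent. This implies $X^+\cap X^-=\varnothing$. General position is assumed only where stated.

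## 3. Necessary conditions for optimality

The *active points* of a solution are the instances in
$$A_{+1}=\{a\in X^+:\|a-x_0\|=r_{+1}\},\qquad A_{-1}=\{b\in X^-:\|b-x_0\|=r_{-1}\}.$$
These sets are not assumed to be nonempty.

**Theorem 1.** *At an optimal solution $(x_0,r_{+1},r_{-1})$ of Problem (1), no $u\in\mathbb R^d$ satisfies*
$$u^\top(a-b)>0\qquad\text{for all } a\in P\cap A_{+1},\ b\in A_{-1}.\tag{2}$$

**Proof.** Suppose that $u$ does, and let $z=x_0+\epsilon u$ with $\epsilon>0$. For $a\in P$ and $b\in X^-$, expanding the squares gives
$$\|b-z\|^2-\|a-z\|^2=\big[\|b-x_0\|^2-\|a-x_0\|^2\big]+2\epsilon\,u^\top(a-b).\tag{3}$$
If $a$ and $b$ are both active, the bracket equals $r_{-1}^2-r_{+1}^2$ and the last term is positive. Otherwise, by feasibility, the bracket already exceeds $r_{-1}^2-r_{+1}^2$. There are finitely many pairs, so for small $\epsilon$ the left side exceeds $r_{-1}^2-r_{+1}^2$ for all of them. The center $z$ with radii $r'_{+1}=\max_{a\in P}\|a-z\|$ and $r'_{-1}=\min_{b\in X^-}\|b-z\|$ is then feasible and strictly better, a contradiction. □

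**Theorem 2** (the active point theorem of [7])**.** *The active points of any optimal solution of Problem (1) are affinely dependent. Hence, if the instances are in general position, there are at least $d+2$ of them.*

**Proof.** If they were affinely independent, the linear system
$$u^\top a+\beta=1\quad(a\in A_{+1}),\qquad u^\top b+\beta=0\quad(b\in A_{-1})$$
would have linearly independent rows, and therefore a solution $(u,\beta)$. This $u$ satisfies (2), contrary to Theorem 1. □

The main result is now proved. Other choices of $u$ give Theorems 1 and 2 of [7].

**Theorem 3.** *Every optimal solution $(x_0,r_{+1},r_{-1})$ has the following properties.*

1. *Both $A_{+1}$ and $A_{-1}$ are nonempty, and*
$$r_{+1}=\max_{j\in G_{+1}}\min_{x\in X_j}\|x-x_0\|,\qquad r_{-1}=\min_{b\in X^-}\|b-x_0\|.\tag{4}$$
2. *If $r_{+1}<r_{-1}$ then $|A_{-1}|\ge2$, and if $r_{+1}>r_{-1}$ then $|A_{+1}|\ge2$.*
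3. *If $r_{+1}=r_{-1}$ and $X^+\cap X^-=\varnothing$, then $|A_{+1}|\ge2$ and $|A_{-1}|\ge2$.*

**Proof.** Represent each positive bag by an instance nearest to $x_0$, which preserves feasibility. If $P\cap A_{+1}$ or $A_{-1}$ were empty, (2) would hold vacuously. So both are nonempty, and together with feasibility this gives (4).

For $a\in A_{+1}$ and $b\in A_{-1}$ the law of cosines gives
$$
\begin{aligned}
2(x_0-b)^\top(a-b)&=\|a-b\|^2+r_{-1}^2-r_{+1}^2,\\
2(a-x_0)^\top(a-b)&=\|a-b\|^2+r_{+1}^2-r_{-1}^2.
\end{aligned}
$$
The first expression is positive when $r_{+1}<r_{-1}$. Then $A_{-1}=\{b\}$ is impossible, since $u=x_0-b$ would satisfy (2). The second is positive when $r_{+1}>r_{-1}$, and $u=a-x_0$ then excludes $A_{+1}=\{a\}$. Under the assumptions of item 3 both expressions are positive, so both conclusions hold. □

**Remark 1.** At an optimal solution the convex hulls of $A_{+1}$ and $A_{-1}$ meet, a fact attributed in [7] to [1]. Indeed, disjoint nonempty compact convex sets can be strictly separated by a hyperplane, and a suitably oriented normal vector would satisfy (2).

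**Remark 2.** Without general position, *some* optimal solution has at least $d+2$ active points, provided that an optimum exists and the instances affinely span $\mathbb R^d$. This is [7, Remark 2] with the spanning assumption added. That assumption cannot simply be dropped. In the plane, with positive bag $\{(0,0)\}$ and negative bag $\{(1,0),(-1,0)\}$, the origin is an optimal center, but there are only three instances.

**Proof.** Take an optimal solution with as many active points as possible, and suppose that it has at most $d+1$. By Theorem 2 they are affinely dependent, so they lie in a hyperplane $v^\top x=c$. With $q(t)=t^2\|v\|^2-2t(c-v^\top x_0)$ we have
$$\|x-x_0-tv\|^2=\|x-x_0\|^2+q(t)-2t(v^\top x-c).$$
Move the center to $x_0+tv$ and add $q(t)$ to both squared radii. The objective is unchanged and all active points stay active. In particular the squared radii stay nonnegative, since both active sets are nonempty.

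For each instance, its squared distance to the center minus the squared radius of its class is affine in $t$. This function is nonconstant for an instance off the hyperplane, and such an instance exists. So there is a $t$ of least absolute value at which a further instance becomes active. None of these functions has changed sign before then. The resulting solution is therefore feasible and optimal, and has more active points, a contradiction. □

For enumeration one also needs active points that determine the center.

**Definition 1.** Nonempty sets $A^+\subset A_{+1}$ and $A^-\subset A_{-1}$ *generate* $x_0$ if $|A^+|+|A^-|=d+2$ and $x_0$ is the only point that is both equidistant from the points of $A^+$ and equidistant from the points of $A^-$.

**Theorem 4.** *If the instances are in general position, the center of any optimal solution is generated by some pair $A^+,A^-$ in which the points of $A^+$ represent different bags.*

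**Proof.** On $T=(P\cap A_{+1})\cup A_{-1}$ let $y$ be 1 at positive and 0 at negative instances. By Theorem 1 no affine function agrees with $y$ on $T$, so $|T|\ge d+2$. Take $d+1$ points of $T$ and the unique affine function agreeing with $y$ on them, and add a point of $T$ where it disagrees. On the resulting set $S$ of $d+2$ points no affine function agrees with $y$. In particular, the positive part $A^+$ and the negative part $A^-$ of $S$ are nonempty. Since $A^+\subset P$, its points represent different bags.

Suppose that $x_0+v$, like $x_0$, is equidistant from the points of $A^+$ and from those of $A^-$. Identity (3) holds for any two points, and shows that $v^\top x$ has a constant value $\alpha$ on $A^+$ and a constant value $\gamma$ on $A^-$. If $\alpha\ne\gamma$, the affine function $(v^\top x-\gamma)/(\alpha-\gamma)$ would agree with $y$ on $S$. Hence $v^\top x$ is constant on $S$. As $S$ contains $d+1$ affinely independent points, $v=0$. □

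**Remark 3.** Theorem 4 of [7] asserts the condition on bags for *every* generating pair. When exactly $d+2$ points are active there is only one such pair, and the assertion follows from the theorem above. With more active points it can fail. Take $d=1$, one positive bag $\{-1,1\}$ and one negative bag $\{-2,2\}$. With representative $1$ and center $z$ the best objective value is $\min(3-2z,\,3+6z)\le3$, and the representative $-1$ is symmetric. Thus $(0,1,2)$ is optimal, and its center is generated by $A^+=\{-1,1\}$ and $A^-=\{2\}$. The enumeration in [7] needs only one suitable pair, so it is unaffected.

## 4. A polynomial algorithm in fixed dimension

Assume that the instances are in general position and that Problem (1) is bounded. For fixed $P$, the best objective value at a center $z$ is the minimum of the finitely many affine functions $\|b-z\|^2-\|a-z\|^2$, with $a\in P$ and $b\in X^-$. Maximizing it is a feasible and bounded linear program, so the maximum is attained. There are finitely many choices of $P$, and hence Problem (1) has an optimal solution. The enumeration method of [7] finds one, and may be stated as follows.

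**Algorithm 1.** For each pair of nonempty sets $A^+\subset X^+$ and $A^-\subset X^-$ with $d+2$ points in total:

1. Fix $a_0\in A^+$ and $b_0\in A^-$, and form the $d$ linear equations
$$
\begin{aligned}
2(a-a_0)^\top x&=\|a\|^2-\|a_0\|^2 &&(a\in A^+\setminus\{a_0\}),\\
2(b-b_0)^\top x&=\|b\|^2-\|b_0\|^2 &&(b\in A^-\setminus\{b_0\}).
\end{aligned}
$$
2. If they have a unique solution $x_0$, compute the radii by (4). Otherwise skip the pair.
3. Keep $(x_0,r_{+1},r_{-1})$ if it is the best solution found so far.

Every triple produced is feasible. The equations in step 1 express the equidistance conditions of Definition 1. So by Theorem 4 every optimal center is produced, and by Theorem 3 it receives its optimal radii. This remains true if only sets $A^+$ drawn from different bags are examined.

Let $n$ be the sum of the sizes of the bags. There are at most $n^{d+2}$ pairs, each requiring $\mathcal O(d^3+dn)$ arithmetic operations. For fixed $d$ this gives the bound $\mathcal O(n^{d+3})$ of [7].

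## References

[1] Carrizosa E, Gordillo J, Plastria F. Building separating concentric balls to solve a multi-instance classification problem. Optimization Online 2008, paper 1897.

[2] Cheney EW. Introduction to approximation theory. New York: McGraw-Hill; 1966.

[3] de Silva V. A weak definition of Delaunay triangulation. arXiv:cs/0310031; 2003.

[4] Dietterich TG, Lathrop RH, Lozano-Pérez T. Solving the multiple instance problem with axis-parallel rectangles. Artificial Intelligence 1997;89:31–71.

[5] Gass SI, Witzgall C. On an approximate minimax circle closest to a set of points. Computers & Operations Research 2004;31(4).

[6] O'Rourke J, Kosaraju SR, Megiddo N. Computing circular separability. Discrete & Computational Geometry 1986;1:105–13.

[7] Plastria F, Carrizosa E, Gordillo J. Multi-instance classification through spherical separation and VNS. Computers & Operations Research 2014;52:326–33.

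[8] Rivlin TJ. Approximation by circles. Computing 1979;21:93–104.
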